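# Exact Copositive Relaxation of Extended Trust-Region Problems: A Proof Without Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bomze, Jeyakumar and Li proved that the copositive relaxation of an extended trust-region problem is exact whenever an associated image set is closed and convex. We give a short proof that invokes neither a separation theorem nor a duality theorem, and needs no compactness argument. The constraints are loosened slightly and then moved into the objective one at a time. Each multiplier is an explicit infimum of nonnegative ratios. The same argument gives exactness of the Lagrangian relaxation for extended CDT problems under a linear condition on the data.

## 1 Introduction

This note concerns the extended trust-region problem

$$
\mathrm{(P)}\qquad
\begin{array}{ll}
\displaystyle\min_{x\in\mathbb R^n} & x^\top Q_0x+2q_0^\top x\\
\text{subject to} & x^\top Q_1x+2q_1^\top x\le 1,\\
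& \|Ax-a\|^2\le 1,\\
& Bx\le b.
\end{array}
$$

The symmetric matrices $Q_0$ and $Q_1$ may be indefinite, and $B$ has $p$ rows. As in [3], the problem is assumed to be feasible. Its optimal value $z^*$ may be unattained or equal to $-\infty$.

The Lagrangian bound for (P) can be inexact even with one ball and one linear constraint [7]. Building on [2], Bomze, Jeyakumar and Li [3] introduced a stronger, copositive bound. Their main result [3, Theorem 4.1] says that this bound equals $z^*$ if a certain image set $\Omega\subseteq\mathbb R^4$ is closed and convex.

Their proof applies the strict separation theorem to $\Omega$ and a point outside it. The hyperplane must then be turned into multipliers: one shows that its coefficients are nonnegative, rules out a zero coefficient of the objective, and normalizes. Chieu, Jeyakumar and Li [4, Theorem 2.1] later weakened the hypothesis, for programs in nonnegative variables, with a proof that takes the same steps. These are the only published proofs we know. Both are brief because the separation theorem supplies the existence of the multipliers.

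The contributions of this note are as follows.

- We prove [3, Theorem 4.1] at full strength without quoting any result. The separation theorem and the three steps that follow it are replaced by one computation on a line segment (Lemma 2.2). The objective has coefficient one throughout, and the multipliers are nonnegative by definition.
- We obtain the other two exactness theorems of [3] along the way. The optimality condition needs no conic dual. The result for extended CDT (two-ball) problems needs neither an auxiliary convex problem nor an external duality theorem.

The device behind Lemma 2.2 is classical. Fitting one number between two families of ratios is the one-dimensional extension step in the Hahn–Banach theorem, which goes back to Helly [5]. It is also one step of Fourier–Motzkin elimination. The closest work in method is that of Basu, Martin and Ryan [1, Section 5], who derive Slater's theorem from a general theory of elimination for semi-infinite linear programs. Our point is that here the bare step, applied once per constraint, is enough.

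Section 2 contains two lemmas, and Section 3 defines the relaxations. The main theorem is proved in Section 4. Section 5 treats extended CDT problems and is not needed for the main theorem.

## 2 Preliminaries

Inequalities between vectors are componentwise, and $\sup\emptyset=-\infty$. Put

$$
Y:=\mathbb R^p_+\times\mathbb R^n,\qquad \Upsilon:=\mathbb R_+\times Y .
$$

A symmetric matrix $S$ is *$\Upsilon$-copositive* if $\xi^\top S\xi\ge0$ for all $\xi\in\Upsilon$. For a quadratic function $q(y)=y^\top Hy+2r^\top y+\gamma$ on $\mathbb R^{p+n}$, with $H$ symmetric, write

$$
M(q):=\begin{bmatrix}\gamma&r^\top\\ r&H\end{bmatrix},
\qquad
J_0:=\begin{bmatrix}1&0\\0&0\end{bmatrix},
$$

both of order $1+p+n$. The first lemma is the usual homogenization, as in [2, 3].

**Lemma 2.1.** *The matrix $M(q)-\mu J_0$ is $\Upsilon$-copositive if and only if $q\ge\mu$ on $Y$.*

**Proof.** For $t>0$ and $y\in Y$, the quadratic form of this matrix takes the value $t^2(q(y)-\mu)$ at $(t,ty)$. Such points are dense in $\Upsilon$. $\square$

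The second lemma moves one constraint into the objective.

**Lemma 2.2.** *Let $g,h$ be affine functions and $C$ a convex set. Suppose that $g<0$ somewhere on $C$, and that $h\ge0$ on $C\cap\{g\le0\}$. Then*

$$
u:=\inf\Big\{\frac{h(c)}{-g(c)} : c\in C,\ g(c)<0\Big\}
$$

*is finite and nonnegative, and $h+ug\ge0$ on $C$.*

**Proof.** The infimum is taken over a nonempty set of nonnegative numbers, so $0\le u<\infty$. Let $w\in C$. If $g(w)<0$, then $h(w)+ug(w)\ge0$ by the definition of $u$.

If $g(w)\ge0$, take any $c\in C$ with $g(c)<0$. The convex combination

$$
\frac{g(w)\,c-g(c)\,w}{g(w)-g(c)}\in C
$$

is a zero of $g$, so $h$ is nonnegative there. Thus $g(w)h(c)-g(c)h(w)\ge0$, that is,

$$
h(w)+\frac{h(c)}{-g(c)}\,g(w)\ge0 .
$$

Now take the infimum over $c$. $\square$

## 3 Relaxations of the extended trust-region problem

We use the formulation of [3]. With slack variables $s\in\mathbb R^p$ and $y=(s,x)$, let

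$$
\begin{aligned}
f_0(y)&=x^\top Q_0x+2q_0^\top x, & f_1(y)&=x^\top Q_1x+2q_1^\top x-1,\\
f_2(y)&=\|Ax-a\|^2-1, & f_3(y)&=\|Bx+s-b\|^2 .
\end{aligned}
$$

Call $y$ *feasible* if $y\in Y$ and $f_i(y)\le0$ for $i=1,2,3$. Then $z^*$ is the infimum of $f_0$ over the feasible points.

For $u\in\mathbb R^3_+$, put $L_u:=f_0+u_1f_1+u_2f_2+u_3f_3$. The copositive and Lagrangian bounds are

$$
z^*_{\rm COP}:=\sup\{\mu : M(L_u)-\mu J_0\text{ is }\Upsilon\text{-copositive for some }u\in\mathbb R^3_+\},
$$

$$
z^*_{\rm LD}:=\sup_{u\in\mathbb R^3_+,\ v\in\mathbb R^p_+}\ \inf_{y\in\mathbb R^{p+n}}\big(L_u(y)-v^\top s\big).
$$

By Lemma 2.1,

$$
z^*_{\rm COP}=\sup\{\mu : L_u\ge\mu\text{ on }Y\text{ for some }u\in\mathbb R^3_+\}. \tag{1}
$$

Since $v^\top s\ge0$ on $Y$, and $L_u\le f_0$ at feasible points, we get

$$
z^*_{\rm LD}\le z^*_{\rm COP}\le z^*. \tag{2}
$$

## 4 Exactness of the copositive relaxation

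### The geometric condition

**Theorem 4.1** ([3, Theorem 4.1]). *If the set*

$$
\Omega:=\{(f_0(y),f_1(y),f_2(y),f_3(y)) : y\in Y\}+\mathbb R^4_+
$$

*is closed and convex, then $z^*_{\rm COP}=z^*$.*

**Proof.** By (1) and (2), it suffices to find, for each real $\mu<z^*$, some $u\in\mathbb R^3_+$ with $L_u\ge\mu$ on $Y$.

As $\mu<z^*$, we have $(\mu,0,0,0)\notin\Omega$. Since $\Omega$ is closed, $(\mu,\delta,\delta,\delta)\notin\Omega$ for some $\delta>0$. Write $w=(w_0,\dots,w_3)$ and define the convex sets

$$
C_k:=\{w\in\Omega : w_i\le\delta\text{ for all }i>k\},\qquad k=0,1,2,3 .
$$

The function $h_0(w):=w_0-\mu$ is nonnegative on $C_0$. Otherwise some $w\in\Omega$ would satisfy $w\le(\mu,\delta,\delta,\delta)$, which would put the latter point in $\Omega$.

For $k=1,2,3$ in turn, apply Lemma 2.2 with $C=C_k$, $h=h_{k-1}$ and $g(w)=w_k-\delta$. Its hypotheses hold because $C_k\cap\{g\le0\}=C_{k-1}$, and because the image of any feasible point lies in $C_k$ and has $g\le-\delta$. We obtain $u_k\ge0$ such that

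$$
h_k(w):=h_{k-1}(w)+u_k(w_k-\delta)\ge0\qquad\text{for all }w\in C_k .
$$

Finally, $C_3=\Omega$. Evaluating $h_3$ at $(f_0(y),\dots,f_3(y))$ gives

$$
L_u(y)\ge\mu+\delta(u_1+u_2+u_3)\ge\mu\qquad\text{for all }y\in Y. \qquad\square
$$

The next example carries out the construction and shows why the constraints are loosened.

**Example 4.1 (Computing the multipliers).** Minimize $2x$ subject to $-x\le0$, with $Q_1,q_1,A,a$ all zero. Then $z^*=0$ and

$$
\Omega=\{w : w_1,w_2\ge-1,\ w_3\ge0,\ w_0\ge-2\sqrt{w_3}\},
$$

which is closed and convex. For $\mu<0$, any $\delta>0$ with $2\sqrt\delta<-\mu$ can be used, and the three steps yield

$$
u_1=\frac{-\mu-2\sqrt\delta}{1+\delta},\qquad u_2=0,\qquad
u_3=\inf_{0\le t<\sqrt\delta}\frac{2\sqrt\delta-2t}{\delta-t^2}=\frac1{\sqrt\delta}.
$$

No multipliers exist for $\mu=0$, since $L_u(0,x)=2x+u_3x^2-u_1-u_2$ is negative for $x<0$ close to zero.

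**Remark 4.1 (Arbitrary constraints).** The construction uses neither the form of the functions nor their number. Word for word, it proves the following.

> Let $G=(g_0,\dots,g_m)$ map a set $X$ into a closed convex set $K\subseteq\mathbb R^{m+1}$ with $K+\mathbb R^{m+1}_+\subseteq K$. Suppose that $g_1,\dots,g_m\le0$ at some point of $X$. If $(\mu,0,\dots,0)\notin K$, then $g_0+\sum_{i=1}^m u_ig_i\ge\mu$ on $X$ for some $u\in\mathbb R^m_+$.

In particular, $K$ may be the closed convex hull of $G(X)+\mathbb R^{m+1}_+$. The convexifiability hypothesis of [4] says that taking this hull adds no point of the form $(\mu,0,\dots,0)$. So the zero duality gap of [4, Theorem 2.1] also follows without separation.

### The global optimality condition

**Proposition 4.1.** *Let $\bar y$ be feasible and $\bar u\in\mathbb R^3_+$. If $M(L_{\bar u})-f_0(\bar y)J_0$ is $\Upsilon$-copositive, then $\bar y$ is globally optimal and $z^*_{\rm COP}=z^*$.*

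**Proof.** The definitions and (2) give $z^*\le f_0(\bar y)\le z^*_{\rm COP}\le z^*$. $\square$

This contains [3, Theorem 4.2], which also assumes generalized Karush–Kuhn–Tucker conditions.

## 5 Exact relaxations of extended CDT problems

Now let $Q_1=I_n$ and $q_1=0$, so that $f_1(y)=\|x\|^2-1$. Let $\lambda$ be the smallest eigenvalue of $Q_0$.

The following is [3, Theorem 5.1], subject to Remark 5.1 below. The idea of moving along $d$ until a sphere is reached is taken from [3, 7]. That conditions of this type make an image set convex is known from [7, Theorem 2.1] and [6, Theorem 3.1]; we verify it directly.

**Theorem 5.1.** *Suppose that some $d\ne0$ satisfies*

$$
Q_0d=\lambda d,\qquad Ad=0,\qquad Bd\le0,\qquad q_0^\top d\le0. \tag{3}
$$

*Then $z^*_{\rm LD}=z^*_{\rm COP}=z^*$.*

**Proof.** On $X=\mathbb R^{p+n}$, let

$$
G=(g_0,\dots,g_{p+3}):=(f_0,f_1,f_2,f_3,-s_1,\dots,-s_p),\qquad K:=G(X)+\mathbb R^{p+4}_+ .
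$$

For $\mu<z^*$ we have $(\mu,0,\dots,0)\notin K$. If $K$ is closed and convex, Remark 4.1 therefore gives $z^*_{\rm LD}\ge z^*$, and (2) completes the proof.

To see that $K$ is closed, let $G(y^k)\le w^k\to w$ with $y^k=(s^k,x^k)$. The bound on $f_1$ keeps $x^k$ bounded, and the bound on $f_3$ then keeps $s^k$ bounded. Any cluster point $y$ satisfies $G(y)\le w$.

For convexity, it suffices to show that $w:=\theta G(y')+(1-\theta)G(y'')$ lies in $K$ for all $y',y''\in X$ and $\theta\in[0,1]$. Put $\hat y:=\theta y'+(1-\theta)y''$ and $e:=(-Bd,d)$. The convex function $g_1$ satisfies $g_1(\hat y)\le w_1$ and tends to $+\infty$ along $e$. Hence $g_1(y)=w_1$ for some $y=\hat y+te$ with $t\ge0$.

The functions $g_0-\lambda g_1$ and $g_2,\dots,g_{p+3}$ are convex, and by (3) they do not increase along $e$. Consequently

$$
g_0(y)-\lambda w_1\le w_0-\lambda w_1
\qquad\text{and}\qquad
g_i(y)\le w_i\quad(i\ge2).
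$$

Thus $G(y)\le w$, and $w\in K$. $\square$

**Remark 5.1 (The sign in condition (3)).** The preprint of [3] dated September 15, 2017 prints $q_0^\top d\ge0$. We use the opposite sign, as does the account in [6, Corollary 3.9], because the statement fails with the printed one.

Indeed, minimize $x-x^2$ subject to $x^2\le1$ and $-x\le0$, with $A=0$ and $a=0$; these data come from [7, Example 2.1]. Here $z^*=0$, and $d=1$ satisfies the printed condition. On the ray $s=x\ge0$ we have $L_u=(u_1-1)x^2+x-u_1-u_2$. This is bounded below only if $u_1\ge1$, and then its value at $x=0$ is at most $-1$. Hence $z^*_{\rm COP}\le-1$.
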